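\documentclass[11pt,reqno]{amsart}

\usepackage[margin=1.08in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathsf D}
\newcommand{\CPTP}{\mathsf{CPTP}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\CReg}{\operatorname{CReg}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ketbra}[2]{|#1\rangle\langle #2|}

\title{Coherent Swap Regret without Projections}
\author{Claude}
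\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Coherent swap regret measures what a learner would have gained by passing all of its played states through one quantum channel. Sarkar proved that, in dimension $d$, it can be held to $2\sqrt{2dT\log d}$ over $T\ge2d\log d$ rounds. That proof analyzes entropic mirror ascent over the set of channels.

We give a direct proof of the stronger bound
\[
  \CReg_T\le\sqrt{dT\log d}\qquad\text{for every }T\ge1.
\]
The learner keeps an unnormalized matrix exponential, reads it as a positive map, and plays a Perron eigenvector of that map. A three-line computation shows that the trace of the exponential never increases, and the bound follows. The proof needs no convex program, relative entropy, optimality condition, or matrix variance estimate. It also gives the same bound for Sarkar's original algorithm.

The matching lower bound stated in that paper for all $T\gtrsim d\log d$ is false as stated. We refute it by a known tree construction, and record a valid lower bound that matches up to a power of $\log d$.
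\end{abstract}

\maketitle

\section{Introduction}

A player who holds a quantum register can process it before a payoff is measured. The available operations are the channels, that is, the completely positive trace-preserving (CPTP) maps. Low regret against all of them is what leads to quantum correlated equilibrium \cite{Lin,Sarkar}.

The usual way to compete with a class of maps is to learn a member of the class and play its fixed point. For channels, this means restoring trace preservation after every multiplicative update. Classically one rescales the columns of a matrix. In the quantum case one solves a noncommutative convex program, and much of the analysis in \cite{Sarkar} concerns that program.

The point of this paper is that the learned map need not preserve the trace. We center each payoff so that the relevant observable has mean zero in the played state $\rho$. It then pairs to zero with every multiple of $\rho$. An eigenvector of the learned map is therefore as good as a fixed point, whatever its eigenvalue, and the constraint can be dropped.

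\subsection{The problem solved}

\begin{problem}[Regret against all channels]
Let $d\ge2$. In round $t$ the learner picks a density operator $\rho_t$ on $\C^d$ and then sees an effect $0\preceq G_t\preceq I$, which may depend on $\rho_1,\dots,\rho_t$. The goal is to bound the \emph{coherent swap regret}
\[
  \CReg_T=\sup_{\Lambda\in\CPTP(d)}\sum_{t=1}^T
  \Tr\bigl[G_t(\Lambda(\rho_t)-\rho_t)\bigr].
\]
\end{problem}

The main theorem of Sarkar \cite[Theorem~5.3]{Sarkar} says that an algorithm called coherent fixed-point Choi descent achieves
\begin{equation}\label{eq:source}
  \CReg_T\le\frac{2d\log d}{\eta}+\eta T\qquad(0<\eta\le1),
\end{equation}
and hence $\CReg_T\le2\sqrt{2dT\log d}$ when $T\ge2d\log d$. Throughout, our $\eta$ is $d$ times the learning rate of \cite{Sarkar}.

\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em]
\item We prove \eqref{eq:source} with $\eta T/8$ in place of $\eta T$, for every $\eta>0$, using an explicit update. The whole proof consists of Lemma~\ref{lem:perron}, Lemma~\ref{lem:step}, and Theorem~\ref{thm:upper}. Its inputs are Brouwer's theorem and the Golden--Thompson inequality, both also used in \cite{Sarkar}, and Hoeffding's scalar lemma.
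\item The improved bound also holds for Choi descent itself (Corollary~\ref{cor:descent}), so the original theorem is recovered literally. Purity-sensitive and equilibrium bounds follow in a few lines each.
\item The companion lower bound \cite[Theorem~5.7]{Sarkar} cannot be reproved, because it fails when $T$ is a constant multiple of $d\log d$ (Proposition~\ref{prop:false}). Proposition~\ref{prop:lower} gives a weaker, valid replacement. The upper bound depends on neither statement.
\end{enumerate}

\subsection{Relation to prior work}

Lin, Piliouras, Sim, and Varvitsiotis \cite{Lin} connected regret against channels with equilibria of quantum games. The only earlier proof of the $O(\sqrt{dT\log d})$ rate that we know is Sarkar's. It combines a full-rank lemma for the constrained iterates, a mirror inequality derived from first-order optimality and the Gibbs variational principle, an entropy-radius bound, and the Variance Collapse Lemma. We use none of these. We do keep from \cite{Sarkar} the encoding of a round by the tensor $G_t\ot\rho_t\tp$.

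Playing a fixed point of a learned deviation is the method of Stoltz and Lugosi \cite{SL}, Blum and Mansour \cite{BM}, and Gordon, Greenwald, and Marks \cite{GGM}. Controlling a trace exponential by Golden--Thompson is the standard analysis of matrix multiplicative weights \cite{TRW,AK}. Centering an update so that the total weight cannot grow is familiar from specialist, confidence-rated, and second-guessing experts \cite{FSSW,BM,CKZV}, and the chord inequality we use appears in the analysis of Hedge \cite{FS}. On diagonal matrices our update is of this type, with one expert for each pair $(i,j)$, who recommends $j$ with confidence $(\rho_t)_{ii}$. What we add is the observation that this centering, combined with a Perron eigenvector, removes the trace-preservation constraint from the quantum problem.

Our statements about lower bounds are applications of the work of Dagan, Daskalakis, Fishelson, and Golowich \cite{DDFG} and of Peng and Rubinstein \cite{PR}.

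\section{Preliminaries}

We write $\D(\C^d)$ for the set of density operators and $\ip AB=\Tr(AB)$. All logarithms are to base $e$, and transposes refer to the standard basis.

\subsection{Choi representation}

Call the two factors of $\C^d\ot\C^d$ ``out'' and ``in''. An operator $W$ on this space defines the linear map $\Phi_W(\rho)=\Tr_{\rm in}[W(I\ot\rho\tp)]$. Equivalently, for all $d\times d$ matrices $K$ and $\rho$,
\begin{equation}\label{eq:choi}
  \ip{W}{K\ot\rho\tp}=\Tr[K\,\Phi_W(\rho)].
\end{equation}
A channel $\Lambda$ equals $\Phi_J$ for its unnormalized Choi matrix $J=\sum_{i,j}\Lambda(\ketbra ij)\ot\ketbra ij$. Complete positivity gives $J\succeq0$, and trace preservation gives $\Tr J=d$.

\subsection{Two standard inequalities}

The Golden--Thompson inequality \cite{Golden,Thompson} states that $\Tr e^{A+B}\le\ip{e^A}{e^B}$ for Hermitian $A$ and $B$.

Hoeffding's lemma \cite{Hoeffding} states that $\log\mathbb Ee^{\eta\xi}\le\eta\,\mathbb E\xi+\eta^2/8$ for every random variable $\xi\in[0,1]$ and real $\eta$. Taking $\xi$ to be the outcome of measuring the observable $0\preceq G\preceq I$ in the state $\rho$ gives
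\begin{equation}\label{eq:hoeffding}
  \log\Tr(\rho\,e^{\eta G})\le\eta\Tr(G\rho)+\eta^2/8.
\end{equation}

\section{Algorithm: Perron matrix weights}

Call $\rho\in\D(\C^d)$ a \emph{Perron state} of $W$ if $\Phi_W(\rho)=r\rho$ for some $r>0$.

\begin{lemma}[Perron states]\label{lem:perron}
Every positive definite $W$ has a Perron state.
\end{lemma}

\begin{proof}
Taking $K=\ketbra vv$ in \eqref{eq:choi} shows that $\Phi_W(\rho)$ is positive definite for every state $\rho$. So $\rho\mapsto\Phi_W(\rho)/\Tr\Phi_W(\rho)$ is a continuous self-map of the compact convex set $\D(\C^d)$. By Brouwer's theorem it fixes some state.
\end{proof}

\noindent\textbf{Perron matrix weights.} Fix $\eta>0$ and let $X_1=0$ on $\C^d\ot\C^d$. In round $t$:
\begin{enumerate}[leftmargin=2em]
\item Play a Perron state $\rho_t$ of $e^{X_t}$.
\item After seeing $G_t$, put $c_t=\log\Tr(\rho_te^{\eta G_t})$ and
\begin{equation}\label{eq:update}
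  X_{t+1}=X_t+(\eta G_t-c_tI)\ot\rho_t\tp.
\end{equation}
\end{enumerate}

\section{A self-contained potential analysis}

\begin{lemma}[The total weight does not grow]\label{lem:step}
Let $X$ and $K$ be Hermitian, let $\rho$ be a Perron state of $e^X$, and suppose that $\Tr(\rho\,e^K)=1$. Then $\Tr e^{X+K\ot\rho\tp}\le\Tr e^X$.
\end{lemma}

\begin{proof}
By convexity, $e^{xp}\le1+(e^x-1)p$ for real $x$ and $p\in[0,1]$. Apply this in the product of an eigenbasis of $K$ and an eigenbasis of $\rho\tp$ to get
\[
  e^{K\ot\rho\tp}\preceq I+(e^K-I)\ot\rho\tp.
\]
Now use Golden--Thompson, then this inequality, and then \eqref{eq:choi} with $\Phi_{e^X}(\rho)=r\rho$:
\begin{align*}
  \Tr e^{X+K\ot\rho\tp}
  &\le\ip{e^X}{e^{K\ot\rho\tp}}\\
  &\le\Tr e^X+\ip{e^X}{(e^K-I)\ot\rho\tp}\\
  &=\Tr e^X+r\Tr[(e^K-I)\rho]=\Tr e^X.\qedhere
\end{align*}
\end{proof}

\begin{theorem}[Coherent swap regret upper bound]\label{thm:upper}
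For all $d\ge2$, $T\ge1$, $\eta>0$, and effects $0\preceq G_t\preceq I$, Perron matrix weights satisfies
\[
  \CReg_T\le\frac{2d\log d}{\eta}+\frac{\eta T}{8}.
\]
In particular, $\eta=4\sqrt{d\log d/T}$ gives $\CReg_T\le\sqrt{dT\log d}$.
\end{theorem}

\begin{proof}
By the choice of $c_t$, Lemma~\ref{lem:step} applies in each round with $K=\eta G_t-c_tI$. Hence $\Tr e^{X_{T+1}}\le\Tr e^{X_1}=d^2$, and so $X_{T+1}\preceq(2\log d)I$. Let $\Lambda$ be a channel with Choi matrix $J$. By \eqref{eq:choi} and \eqref{eq:update}, and because $J\succeq0$ has trace $d$,
\[
  \sum_{t=1}^T\bigl(\eta\Tr[G_t\Lambda(\rho_t)]-c_t\bigr)
  =\ip{J}{X_{T+1}}\le2d\log d.
\]
By \eqref{eq:hoeffding}, $c_t\le\eta\Tr(G_t\rho_t)+\eta^2/8$. Substitute this and divide by $\eta$.
\end{proof}

This completes the proof of the main result. For Hermitian payoffs with $\norm{H_t}_\infty\le1$, run the algorithm on $G_t=(H_t+I)/2$. Since $\Lambda(\rho_t)-\rho_t$ is traceless, the regret for $H_t$ is twice that for $G_t$, and so is at most $2\sqrt{dT\log d}$.

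\medskip
\noindent\emph{Where the dimension enters.} The total weight starts at $d^2$, and the comparator has trace $d$. The loss per round is the scalar quantity in \eqref{eq:hoeffding}, whose bound is dimension-free. Trace preservation is needed only for the comparator.

\section{Refinements and the question of optimality}

\subsection{The original algorithm}

Let $\mathcal C_d=\{P\succeq0:\Tr_{\rm out}P=I/d\}$, so that $d\,\Phi_P$ is a channel for each $P\in\mathcal C_d$. Let $D(P\|Q)=\Tr P(\log P-\log Q)$; for states this is nonnegative and vanishes only when $P=Q$. Choi descent \cite{Sarkar} starts from $P_1=I/d^2$, plays any fixed state $\rho_t$ of $d\,\Phi_{P_t}$, and sets
\begin{equation}\label{eq:mirror}
  P_{t+1}=\arg\max_{P\in\mathcal C_d}
  \bigl\{\eta\ip{G_t\ot\rho_t\tp}{P}-D(P\|P_t)\bigr\}.
\end{equation}
This turns out to be our algorithm with one optional step added.

\begin{corollary}[Choi descent]\label{cor:descent}
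The bounds of Theorem~\ref{thm:upper} hold for Choi descent.
\end{corollary}

\begin{proof}
Add to the right side of \eqref{eq:update} a term $I\ot Y_t$, where $Y_t$ minimizes the resulting $\Tr e^{X_{t+1}}$ among traceless Hermitian matrices. A minimizer exists because $\lambda_{\max}(Y)\ge\norm Y_\infty/d$ for such $Y$, so the objective tends to infinity with $\norm Y_\infty$. The new term does not increase the total weight, and $\ip J{I\ot Y_t}=\Tr Y_t=0$ for the Choi matrix of any channel. The proof of Theorem~\ref{thm:upper} is therefore unchanged.

It remains to identify this algorithm with Choi descent. Put $P_t=e^{X_t}/\Tr e^{X_t}$, so $P_1=I/d^2$. Differentiating at the minimum gives $\ip{P_{t+1}}{I\ot Y}=0$ for all traceless Hermitian $Y$, which means $P_{t+1}\in\mathcal C_d$. Thus $d\,\Phi_{P_t}$ preserves the trace, and its fixed states are exactly the Perron states of $e^{X_t}$. Also,
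\[
  \log P_{t+1}=\log P_t+\eta G_t\ot\rho_t\tp+I\ot B
\]
for some Hermitian $B$. On $\mathcal C_d$ the objective in \eqref{eq:mirror} therefore equals $-D(P\|P_{t+1})-(\Tr B)/d$, whose unique maximizer is $P_{t+1}$.
\end{proof}

\subsection{Dependence on purity}

A second-order correction, based on the scalar inequality used in \cite{CMS}, gives a purity-sensitive bound that also needs no projection.

\begin{theorem}[Purity-sensitive bound]\label{thm:purity}
Replace \eqref{eq:update} by $X_{t+1}=X_t+Z_t-Z_t^2$, where $Z_t=\eta F_t\ot\rho_t\tp$ and $F_t=G_t-\Tr(G_t\rho_t)I$. If $\eta\norm{\rho_t}_\infty\le1/2$ for all $t$, then
\[
  \CReg_T\le\frac{2d\log d}{\eta}+\eta\sum_{t=1}^T\Tr(\rho_t^2).
\]
\end{theorem}

\begin{proof}
We have $\norm{Z_t}_\infty\le1/2$, and $e^{z-z^2}\le1+z$ for $|z|\le1/2$. So Golden--Thompson gives $\Tr e^{X_{t+1}}\le\Tr e^{X_t}+\ip{e^{X_t}}{Z_t}$. By \eqref{eq:choi}, the last term is a multiple of $\Tr(F_t\rho_t)=0$. As before, it follows that $\sum_t\ip J{Z_t-Z_t^2}\le2d\log d$ for the Choi matrix $J$ of any channel $\Lambda$. Finally,
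\[
  \ip J{Z_t}=\eta\Tr[G_t(\Lambda(\rho_t)-\rho_t)],\qquad
  \ip J{Z_t^2}=\eta^2\Tr[F_t^2\Lambda(\rho_t^2)]\le\eta^2\Tr(\rho_t^2).\qedhere
\]
\end{proof}

This is the inequality of \cite[Theorem~5.4]{Sarkar} on half its range of step sizes, which suffices for the same tuned bound. Given advance bounds $V\ge d\sum_t\Tr(\rho_t^2)$ and $B\ge d\max_t\norm{\rho_t}_\infty$, the choice $\eta=d\min\{1/(2B),\sqrt{2\log d/V}\}$ yields $\CReg_T\le2\sqrt{2V\log d}+4B\log d$.

\subsection{Lower bounds}

Let $\mathfrak R_T(d)$ be the infimum over learners of the worst-case expected coherent swap regret. Theorem~5.7 of \cite{Sarkar} asserts that there are universal $c_0,c_1>0$ with $\mathfrak R_T(d)\ge c_1\sqrt{dT\log d}$ whenever $T\ge c_0d\log d$. Its proof restricts to diagonal effects and invokes Ito \cite{Ito}. Ito's bound, however, concerns swap regret evaluated on the single actions that a learner samples. The diagonal restriction produces \emph{distributional} swap regret,
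\begin{equation}\label{eq:swap}
  \max_{\phi:[d]\to[d]}\sum_{t=1}^T\sum_{i=1}^d
  p_t(i)\bigl(g_t(\phi(i))-g_t(i)\bigr),
\end{equation}
which is evaluated on mixed actions $p_t$ and can be much smaller \cite{DDFG,PR}. In fact the assertion itself fails.

\begin{proposition}[Failure of the matching lower bound]\label{prop:false}
Fix any $C>0$ and let $T=\lceil Cd\log d\rceil$. Then $\mathfrak R_T(d)=o(\sqrt{dT\log d})$ as $d\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:tree}. Sarkar's diagonal embedding does give a valid lower bound when it is combined with a classical theorem about \eqref{eq:swap}.

\begin{proposition}[Optimality up to logarithms]\label{prop:lower}
There is a universal $c>0$ such that $\mathfrak R_T(d)\ge c\sqrt{dT}/\log^5d$ for all $T\ge d\ge2$. This holds even for diagonal effects and deterministic measurement-and-preparation comparators.
\end{proposition}

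\begin{proof}
Theorem~4.1 of \cite{DDFG} provides a distribution on sequences $g_1,\dots,g_T\in[0,1]^d$ under which, for every deterministic learner, the expectation of \eqref{eq:swap} is
\[
  \Omega\bigl(\min\{T/\log^5T,\ \sqrt{dT}/\log^5d\}\bigr).
\]
Conditioning on the random seed extends this to randomized learners. If $T=sd$ with $s\ge1$, the ratio of the first term to the second is at least $\sqrt s/(1+\log_2s)^5$, which is bounded away from zero. Now take $G_t=\operatorname{diag}(g_t)$ and $p_t(i)=(\rho_t)_{ii}$. The regret against the channels $\rho\mapsto\sum_i\rho_{ii}\ketbra{\phi(i)}{\phi(i)}$ is exactly \eqref{eq:swap}.
\end{proof}

The qualitative comparison of deviation classes in \cite{Sarkar} thus survives. Unital channels gain nothing against $I/d$, replacement channels give ordinary external regret, and measurement-and-preparation channels are as hard as all channels up to a power of $\log d$.

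\section{Learning separable quantum correlated equilibria}

Suppose that player $i$ controls $\C^{d_i}$, with $d_i\ge2$, and has a payoff effect $0\preceq U_i\preceq I$ on the joint space. The reduction of \cite{Lin,Sarkar} now gives the following.

\begin{corollary}[Decentralized convergence]
Let every player run tuned Perron matrix weights on the effects $G_{i,t}$ defined by $\Tr(G_{i,t}\sigma)=\Tr[U_i(\sigma\ot\rho_{-i,t})]$, where $\rho_{-i,t}$ is the product of the other players' states. Then the separable state $\omega=\frac1T\sum_t\bigotimes_j\rho_{j,t}$ satisfies
\[
  \Tr\bigl[U_i(\Lambda_i\ot\Id_{-i})(\omega)\bigr]-\Tr(U_i\omega)
  \le\sqrt{d_i\log d_i/T}
\]
for each player $i$ and each local channel $\Lambda_i$.
\end{corollary}

\begin{proof}
By linearity the left side equals $\frac1T\sum_t\Tr[G_{i,t}(\Lambda_i(\rho_{i,t})-\rho_{i,t})]$. Apply Theorem~\ref{thm:upper}.
\end{proof}

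\section{Computational remarks}

The main work in a round is one exponential of a $d^2\times d^2$ Hermitian matrix and one eigenvector computation of the same size. The eigenvector need not be exact. For an arbitrary played state $\rho_t$, let $\tilde\rho_t$ be $\Phi_{e^{X_t}}(\rho_t)$ divided by its trace, and use $c_t=\log\Tr(\tilde\rho_te^{\eta G_t})$. The last line in the proof of Lemma~\ref{lem:step} then holds with $\tilde\rho_t$ in place of $\rho$. The bound of Theorem~\ref{thm:upper} grows by at most $\sum_t\norm{\tilde\rho_t-\rho_t}_1$.

\section{Scope and future directions}

All results here assume full-information feedback. For $T\ge d$ the minimax regret lies between $c\sqrt{dT}/\log^5d$ and $\sqrt{dT\log d}$. The upper end is not the right order when $T\asymp d\log d$. We do not determine whether it is the right order for much longer horizons.

\section{Conclusion}

A learner can compete with every channel without maintaining one. Once payoffs are centered, a Perron state of the unnormalized weights keeps their trace from growing, and that fact bounds coherent swap regret by $\sqrt{dT\log d}$.

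\appendix

\section{The tree construction for quantum states}\label{app:tree}

The following is the argument of \cite{DDFG,PR}, written for density operators.

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Fix an integer $k\ge2$ and put $M=\lceil k^2\log d\rceil$. We first recall the external-regret bound. Against effects $E_1,\dots,E_M$, play $\sigma_s\propto\exp(\beta\sum_{u<s}E_u)$. Golden--Thompson and \eqref{eq:hoeffding} give
\[
  \beta\lambda_{\max}\Bigl(\sum_sE_s\Bigr)
  \le\log\Tr e^{\beta\sum_sE_s}
  \le\log d+\beta\sum_s\Tr(E_s\sigma_s)+\frac{M\beta^2}8.
\]
With $\beta=\sqrt{8\log d/M}$, the external regret per round is at most $\sqrt{\log d/(2M)}\le1/k$.

Now consider $N=M^k$ rounds. For $0\le\ell\le k$, cut them into consecutive blocks of length $M^\ell$, called $\ell$-blocks, and put
\[
  S_\ell=\sum_{\ell\text{-blocks }b}\lambda_{\max}\Bigl(\sum_{t\in b}G_t\Bigr)\in[0,N].
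\]
For each $\ell\ge1$, run a fresh copy of the external-regret learner in every $\ell$-block. It treats each $(\ell-1)$-block inside as one round, whose effect is the average of $G_t$ over that block. Let $\sigma_t^\ell$ be its state at time $t$. For every channel $\Lambda$,
\[
  \sum_t\Tr(G_t\sigma_t^\ell)\ge S_\ell-\frac Nk,
  \qquad
  \sum_t\Tr[G_t\Lambda(\sigma_t^\ell)]\le S_{\ell-1}.
\]
The first inequality is the external-regret bound. The second holds because $\Lambda(\sigma_t^\ell)$ is a constant state on each $(\ell-1)$-block. Play $\rho_t=\frac1k\sum_{\ell=1}^k\sigma_t^\ell$. By linearity of $\Lambda$ and telescoping,
\[
  \CReg_N\le\frac{S_0-S_k}{k}+\frac Nk\le\frac{2N}k.
\]

For a general horizon, restart every $N$ rounds. Each leftover round costs at most $1$, so
\[
  \mathfrak R_T(d)\le\frac{2T}k+\lceil k^2\log d\rceil^k.
\]
Take $T=\lceil Cd\log d\rceil$ and let $d\to\infty$ with $k$ fixed. The last term is $o(T)$, so $\limsup\mathfrak R_T(d)/T\le2/k$. Since $k$ is arbitrary, $\mathfrak R_T(d)=o(T)$. The claim follows because $\sqrt{dT\log d}\sim T/\sqrt C$.
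\end{proof}

\end{document}
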